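# The Noise Level Needed for Differential Privacy when the Matrix Mask Leaks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Wu, Miao and Chen showed that a secret random orthogonal mask reduces the Gaussian noise needed to release an $n\times p$ data set with $(\varepsilon,\delta)$-differential privacy. We determine how far their theorem can be improved in two directions at once: less noise, and less secrecy. Suppose that an adversary learns $m$ arbitrary bits about the mask before the release. In their bounded-data model, for fixed $(\varepsilon,\delta)$, $n\to\infty$ and $p=o(n)$, the least noise level $\sigma$ is asymptotic to the root of
$$\frac{(2\sqrt p-1)^2}{2n\sigma^4}+\frac{r^2}{\sigma^2}=\frac1{\sigma_A^2},\qquad r^2=1-4^{-m/n},$$
where $\sigma_A$ is the level needed without masking. Thus $o(\sqrt{np})$ leaked bits cost nothing to first order, while $n$ bits bring back three quarters of the unmasked variance. If the mask is a product of two independent masks that leak separately and non-adaptively, the same equation holds with $r$ an explicit function of $m/n^2$. The tolerable leakage then grows from order $n$ to order $n^2$ bits, and the optimal noise has a third-order phase transition at $m=n^2/(8\ln 2)$. We also give bounds for finite $n$.

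## 1 Introduction

Differential privacy (DP) [9] limits what a release can reveal about one individual. When the release is a whole pseudo data set, protection by additive noise alone is expensive. Ding, Wu, Miao and Chen [7] proposed multiplying the noisy $n\times p$ data matrix by a uniformly random orthogonal matrix, which leaves its Gram matrix unchanged. For entries bounded by one and large $n$, they proved that a noise variance of about $(3\sqrt p+1)/\varepsilon$ then suffices. They asked whether this bound can be improved.

The whole saving comes from the secrecy of the mask, which their analysis takes to be perfect. Yet the mask is a large object that has to be generated, stored and applied. In triple matrix masking [21], it is a product of matrices held by different parties. It is therefore natural to ask how much noise is needed when part of the secret escapes. We use the bounded leakage model of cryptography [1], and its version in which separately held secrets leak separately [5].

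Two further works are close to ours. Pierquin, Bellet, Tommasi and Boussard [18] bound the Fisher information and Rényi divergence of the Gram matrix of a Gaussian mechanism. This corresponds to a perfectly secret mask, and their Fisher information bound already points to the first term of our formula. Hadar, Liu, Polyanskiy and Shayevitz [12] determine how well a correlation can be estimated from $m$ communicated bits, which is the phenomenon behind our second term for one mask and $m=o(n)$. Imperfect secrecy has also been studied for shuffling, in a different model [10]. We know of no earlier DP bound for an orthogonal mask that leaks.

In this paper we find the trade-off between noise and leakage, including the leading constant, for fixed $(\varepsilon,\delta)$ and $p=o(n)$. We treat any fixed number of masks under adaptive leakage, and two masks under non-adaptive leakage. The lower bounds are explicit attacks, and the matching upper bounds hold for all leakage functions and all data sets in the model. To first order, the noise depends on the leakage only through the accuracy with which one column of the overall mask can be predicted.

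## 2 Mathematical Setup for Releasing a Pseudo-Data Set with a Leaking Mask

We keep the data model of [7]. The raw data set is a matrix $X\in[-1,1]^{n\times p}$ whose rows belong to individuals. Vectors are columns, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Definition 2.1.** Data sets $X,X'$ are *neighbors* if they differ in one row only and $\|X-X'\|\le1$. A release $W$ is *$(\varepsilon,\delta)$-DP* if $P_{X'}[W\in\mathcal S]\le e^\varepsilon P_X[W\in\mathcal S]+\delta$ for all neighbors and all measurable $\mathcal S$.

Throughout, $\varepsilon>0$. Except in Theorem 3.6, the noise matrix $C$ has independent $N(0,\sigma^2)$ entries. Setting (A) of [7] releases $X+C$. Its privacy is described by
$$\delta_\varepsilon(\mu)=\sup_z\{\Phi(z+\mu)-e^\varepsilon\Phi(z)\}=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big),\tag{1}$$
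which increases continuously and strictly from $0$ to $1$ on $\mu>0$. The least noise level for $(\varepsilon,\delta)$-DP in setting (A) is the number $\sigma_A$ with $\delta_\varepsilon(1/\sigma_A)=\delta$ [3].

Now let $A_1,\dots,A_k$ be independent and uniform on the orthogonal group $O(n)$, and independent of $C$. Release
$$Y=A(X+C),\qquad A=A_k\cdots A_1.$$
If the masks stay secret, this is setting (B) of [7], which is equivalent to setting (C) there. We add two settings in which an adversary obtains a transcript $T$ before the release.

**Setting (D): adaptive leakage.** The adversary asks a sequence of binary questions. Each is a measurable function of a single $A_j$, and may be chosen in view of all earlier answers. At most $m_j$ questions concern $A_j$. For $k=1$, the adversary simply learns an arbitrary $m_1$-bit function of the mask.

**Setting (E): non-adaptive leakage.** Here $k=2$ and $T=(\ell_1(A_1),\ell_2(A_2))$, where $\ell_1,\ell_2$ are measurable $m$-bit functions chosen in advance.

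In both settings the adversary may use independent random coins, which we include in $T$.

**Definition 2.2.** The scheme is $(\varepsilon,\delta)$-DP in one of these settings if the pair $(T,Y)$ is $(\varepsilon,\delta)$-DP for every permitted adversary. We write $\delta_n(\sigma)$ for the least such $\delta$, and $\sigma_*=\inf\{\sigma>0:\delta_n(\sigma)\le\delta\}$.

The matrix $G=AC/\sigma$ is standard Gaussian and independent of the masks and of $T$, and
$$Y=AX+\sigma G.\tag{2}$$
Raising $\sigma$ is therefore a post-processing step, so $\delta_n$ is nonincreasing.

## 3 Main Results

For a number $r\in[0,1]$, to be specified in each setting, put
$$\mu_n(\sigma)^2=\frac{(2\sqrt p-1)^2}{2n\sigma^4}+\frac{r^2}{\sigma^2}.\tag{3}$$
The first term measures what the Gram matrix of $Y$ reveals. The second measures what is revealed by projecting $Y$ on a unit vector that has correlation $r$ with a column of $A$. The positive solution of $\mu_n(\bar\sigma)=1/\sigma_A$ is given by
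$$\bar\sigma^2=\frac12\left(r^2\sigma_A^2+\sqrt{r^4\sigma_A^4+\frac{2(2\sqrt p-1)^2\sigma_A^2}{n}}\right).\tag{4}$$
The theorems below are proved in Section 5. The corollaries follow by comparing $r^2$ with $\sqrt{p/n}$ and with $1$ in (4).

### 3.1 Noise magnitude under setting (D)

**Theorem 3.1.** Fix $\varepsilon$ and $k$. Let $n\to\infty$ with $p=o(n)$, and let $m_1,\dots,m_k$ depend on $n$ in any way. Under setting (D), put
$$r^2=\prod_{j=1}^k\big(1-4^{-m_j/n}\big).$$

(i) If $\sigma=\sigma_n$ satisfies $\mu_n(\sigma)\to\mu\in(0,\infty)$, then $\delta_n(\sigma)\to\delta_\varepsilon(\mu)$.

(ii) For fixed $\delta\in(0,1)$, we have $\sigma_*/\bar\sigma\to1$.

Part (i) says that the limiting privacy profile is exactly that of $\mu$-Gaussian DP [8].

**Corollary 3.2.** Under the assumptions of Theorem 3.1(ii), let $k=1$ and $m=m_1$. Then
$$\sigma_*^2\sim\frac{(2\sqrt p-1)\sigma_A}{\sqrt{2n}}\tag{5}$$
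if and only if $m=o(\sqrt{np})$. If $m/\sqrt{np}\to\infty$, then $\sigma_*^2\sim(1-4^{-m/n})\sigma_A^2$.

Composing a fixed number of masks does not change the scale on which protection is lost in this setting: $\sigma_*\to\sigma_A$ whenever every $m_j/n\to\infty$.

### 3.2 Noise magnitude under setting (E)

Define
$$\gamma(x)=\begin{cases}\sqrt{2x},&0\le x\le1/8,\\[2pt]1-\frac12e^{1/2-4x},&x\ge1/8.\end{cases}$$

**Theorem 3.3.** Fix $\varepsilon$. Let $n\to\infty$ with $p=o(n)$, and let $m$ depend on $n$ in any way. Under setting (E), conclusions (i) and (ii) of Theorem 3.1 hold with
$$r=\gamma\big(m\ln2/n^2\big).$$
They remain true if $T$ also contains the whole of $A_1$, provided that $\ell_2$ is chosen independently of $A_1$.

**Corollary 3.4.** Under these assumptions and for fixed $\delta\in(0,1)$, relation (5) holds if and only if $m=o(n^{3/2}\sqrt p)$. Moreover, $\sigma_*\to0$ if and only if $m=o(n^2)$, and $\sigma_*\to\sigma_A$ if and only if $m/n^2\to\infty$.

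If $m\ln2/n^2\to x$, then $\sigma_*/\sigma_A\to\gamma(x)$. At $x=1/8$ the first two derivatives of $\gamma$ are continuous, while the third jumps from $96$ to $32$. The proof shows that this is the Gross–Witten–Wadia transition [11, 20].

### 3.3 Bounds for finite sample size

Let $q=n-p-1$. For $t>0$ put
$$\bar r(t)=\begin{cases}\displaystyle\prod_{j=1}^k\Big(1-e^{-2(m_j\ln2+t)/(q-2)}\Big)^{1/2}&\text{in (D)},\\[10pt]\displaystyle\frac{\sqrt{2(m\ln2+t)}}{q}+\sqrt{\frac{2t}{q-2}}&\text{in (E)}.\end{cases}$$

**Theorem 3.5.** Let $q\ge3$, $0<t<q/4$ and $0<s<1$, and define $\rho>0$ by
$$\rho^2=\frac{\big(\sqrt{p/s}\,/\sigma+\sqrt{2t}\big)^2}{q-2\sqrt{qt}}+\bar r(t)^2.$$
In both settings,
$$\delta_n(\sigma)\le\delta_\varepsilon\Big(\frac{\rho}{\sigma\sqrt{1-s}}\Big)+\frac{(1+e^\varepsilon)(k+2)e^{-t}}{2\rho}.$$

The next bound does not require Gaussian noise. Let $c_{n,m}$ be the upper $2^{-m}$-quantile of one coordinate of a uniform unit vector in $\mathbb R^n$.

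**Theorem 3.6.** Consider setting (D) with $k=1$, $n\ge2$ and $m=m_1\ge2$. Let $C$ have any distribution that does not depend on $X$, with $EC_{ij}^2\le\sigma^2$, and be independent of the mask and the coins. If the scheme is $(\varepsilon,\delta)$-DP, then
$$\sigma\ge\frac{c_{n,m}}4\left(\frac3{8(e^\varepsilon-1+\delta)}-1\right).$$

## 4 Discussion of the Results

The case $m=0$ of (5) answers the question in [7] for fixed $(\varepsilon,\delta)$ and $p=o(n)$. The factor $\sqrt p$ in their variance is intrinsic, but their bound is too large by a factor of order $\sqrt n$.

That slack can instead be spent on leakage. Fix $p$, and suppose that their limiting variance $\sigma_0^2=(3\sqrt p+1)/\varepsilon$ is below $\sigma_A^2$. With one mask and $m\sim cn$, their noise level still gives $(\varepsilon,\delta)$-DP for large $n$ if
$$c<-\log_4\big(1-\sigma_0^2/\sigma_A^2\big),$$
and it fails if $c$ exceeds this value.

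Their rate $1/\varepsilon$ is more fragile. Since $c_{n,2}$ has order $n^{-1/2}$, Theorem 3.6 shows that two leaked bits force a variance of order at least $1/(n\varepsilon^2)$ when $\delta\le\varepsilon\to0$. No noise distribution then attains variance $O(1/\varepsilon)$ if $n\varepsilon\to0$.

Table 1 evaluates (4) for one configuration tabulated in [7]. The sufficient level given there, with no leakage, is $12.1$.

**Table 1.** Values of $\bar\sigma$ for $\varepsilon=0.1$, $\delta=0.001$, $p=20$ and $n=10^4$. Here $\sigma_A\approx17.4$.

| Bits per mask | One mask | Two masks, (D) | Two masks, (E) |
|---|---|---|---|
| $0$ | 1.0 | 1.0 | 1.0 |
| $10^2$ | 2.1 | 1.0 | 1.0 |
| $10^3$ | 6.3 | 2.3 | 1.0 |
| $10^4$ | 15.1 | 13.1 | 1.0 |
| $10^6$ | 17.4 | 17.4 | 2.1 |
| $10^8$ | 17.4 | 17.4 | 16.5 |

These are values of an asymptotic formula. For a finite-sample guarantee, Theorem 3.5 with $s=0.2$ and $t=14$ shows that $\sigma=4$ suffices in setting (E) with $m=10^6$.

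Theorem 3.3 also suggests a design. A stored secret mask should be preceded by a fresh random rotation, drawn after any leakage has ended. The fresh rotation may be public. It raises the leakage that the stored mask can bear from order $n$ to order $n^2$ bits.

The timing of the leakage matters. With one mask, a single question asked after seeing $Y$ can apply the optimal test of setting (A) to $A^TY$, so masking then gives no gain. Our results concern the final release and the leaked bits, and do not cover the intermediate messages of a collection protocol. We leave open the sharp constant when $p$ is proportional to $n$, and non-adaptive leakage from three or more masks.

## 5 Proofs of Main Theorems

Sections 5.1–5.4 prove the upper bounds on $\delta_n$. In them we condition on the adversary's coins, and in setting (E) we enlarge the transcript to $T=(A_1,\ell_2(A_2))$. This can only help the adversary.

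### 5.1 Reduction to one row

**Lemma 5.1.** Let $V_0\subset\mathbb R^n$ be a fixed subspace of dimension $l$, and let $V_j=A_jV_{j-1}$. Condition on all the restrictions $A_j|_{V_{j-1}}$. The maps $A_j:V_{j-1}^\perp\to V_j^\perp$, written in orthonormal bases determined by these subspaces, are then independent and uniform on $O(n-l)$. The adversary becomes an adversary against these smaller masks, in the same setting and with the same budgets.

*Proof.* Given $A_1,\dots,A_{j-1}$, the matrix $A_j$ is uniform. Its law is invariant under right multiplication by orthogonal maps that fix $V_{j-1}$ pointwise. Hence its part on $V_{j-1}^\perp$ is uniform, and independent of the earlier masks and of $A_j|_{V_{j-1}}$. The law of that restriction depends on the earlier masks only through $V_{j-1}$. Induction gives the first claim. After conditioning, each $A_j$ is a function of the $j$th smaller mask alone, which gives the second. ∎

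We first remove the rows common to two neighbors, as in [7]. Write $X=X_0+e_ix^T$ and $X'=X_0+e_ix'^T$, where row $i$ of $X_0$ is zero. Apply Lemma 5.1 to a $p$-dimensional subspace $V_0\perp e_i$ that contains the columns of $X_0$.

By (2), the projection of $Y$ on $V_k$ has the same conditional law under $X$ and $X'$. It is conditionally independent of the pair formed by $T$ and the projection on $V_k^\perp$. A DP inequality that holds conditionally can be averaged. It therefore suffices to prove the upper bounds for
$$Y=ax^T+\sigma G\in\mathbb R^{N\times p},\qquad a=Ae,\qquad N=n-p.\tag{6}$$
Here the masks lie in $O(N)$, $e$ is a fixed unit vector, $x,x'\in[-1,1]^p$, and $\Delta=x'-x$ satisfies $0<\|\Delta\|\le1$.

### 5.2 Predicting a column from the transcript

For $U$ uniform on $O(q)$, let $Z_q(t)=Ee^{t\operatorname{tr}U}$ and $F_q(\beta)=q^{-2}\ln Z_q(\beta q)$. The next lemma is derived from known formulas in Appendix A.1.

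**Lemma 5.2.**

(a) $Z_q(t)\le e^{t^2/2}$. If $q\to\infty$ and $t=o(q)$, then $e^{-t^2/2}Z_q(t)\to1$.

(b) $F_q(\beta)\to F(\beta)$, where $F(\beta)=\beta^2/2$ for $0\le\beta\le\frac12$, and $F(\beta)=\beta-\frac14\ln(2\beta)-\frac38$ for $\beta\ge\frac12$.

(c) $Ee^{\langle B,U\rangle}\le Z_q(\|B\|/\sqrt q)$ for every real $q\times q$ matrix $B$.

Differentiation shows that the Legendre transform of $F$ on $[0,1)$ is the inverse function $\gamma^{-1}$. Equivalently, $\gamma(x)=\inf_{\beta>0}(x+F(\beta))/\beta$. Define $\gamma_q$ by the same infimum with $F_q$ in place of $F$. Part (a) and the bound $F_q(\beta)\le\beta$ give $\gamma_q(x)\le\min(\sqrt{2x},1)$. Put
$$\tilde r(t)=\bar r(t)\ \text{ in (D)},\qquad\tilde r(t)=\gamma_q\Big(\frac{m\ln2+t}{q^2}\Big)+\sqrt{\frac{2t}{q-2}}\ \text{ in (E)}.$$
Then $\tilde r\le\bar r$.

**Lemma 5.3.** Let the masks lie in $O(q)$ with $q\ge3$, and let $v$ be fixed with $\|v\|\le1$. Then
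$$P\big[\|E[Av\mid T]\|>\tilde r(t)\big]\le ke^{-t}.$$

*Proof.* Consider setting (D). Each answer constrains one mask, so the masks that produce a given transcript form a product set $\mathcal E_1\times\dots\times\mathcal E_k$. Let $e^{-K_j}$ be the uniform measure of $\mathcal E_j$. If all masks except $A_j$ are fixed, the transcript takes at most $2^{m_j}$ values, and its level sets are the corresponding sets $\mathcal E_j$. Hence
$$P[K_j>m_j\ln2+t]\le e^{-t}.\tag{7}$$
Given $T$, the masks are independent, so $E[A\mid T]=M_k\cdots M_1$ with $M_j=E[A_j\mid T]$.

Fix the transcript and a unit vector $u$. The conditional law of $A_ju$ has density at most $e^{K_j}$ with respect to the uniform law on the sphere, and its mean $z=M_ju$ satisfies $\|z\|<1$. By Newton's shell theorem, the average of $\|y-z\|^{2-q}$ over unit vectors $y$ is $1$. Jensen's inequality gives
$$e^{K_j}\ge E\big[\|A_ju-z\|^{2-q}\mid T\big]\ge\big(E[\|A_ju-z\|^2\mid T]\big)^{-(q-2)/2}=(1-\|z\|^2)^{-(q-2)/2}.$$
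Thus $\|M_j\|_{\rm op}^2\le1-e^{-2K_j/(q-2)}$. Multiplying these bounds and using (7) proves the claim.

In setting (E), define $K_2$ and $M_2$ from the level set of $\ell_2$. Then (7) holds with $j=2$ and $m_2=m$. If $M_2\ne0$, take $B=\beta q^{3/2}M_2/\|M_2\|$. Jensen's inequality and Lemma 5.2(c) give
$$\exp\big(\beta q^{3/2}\|M_2\|\big)\le E\big[e^{\langle B,A_2\rangle}\mid\ell_2\big]\le e^{K_2}Z_q(\beta q).$$
Optimizing in $\beta$ yields $\|M_2\|/\sqrt q\le\gamma_q(K_2/q^2)$.

We may assume $\|v\|=1$. Then $E[Av\mid T]=M_2y$, where $y=A_1v$ is uniform on the sphere and independent of $M_2$. The function $y\mapsto\|M_2y\|$ is $1$-Lipschitz and has mean at most $\|M_2\|/\sqrt q$. By concentration on the sphere [16], it exceeds its mean by more than $\sqrt{2t/(q-2)}$ with probability at most $e^{-t}$. Together with (7), this proves the claim. ∎

### 5.3 Proof of Theorem 3.5

The main step is to condition on a part of the noise and follow it through the masks. After this, the release carries no further information about the masks. This is similar in spirit to the use of common randomness in [12].

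**Lemma 5.4.** In model (6), let $\xi=\theta u$ and $d$ be vectors in $\mathbb R^p$, with $\theta\ge0$ and $\|u\|=1$. For $0<s<1$, write $G=\sqrt s\,G_1+\sqrt{1-s}\,G_2$ with independent standard Gaussian matrices, and put
$$w=\theta a+\sqrt s\,G_1u,\qquad\kappa=\langle a,w\rangle/\|w\|^2.$$
There is a vector $b\perp w$, determined by the masks and $G_1u$, such that $\|\kappa w+b\|\le1$, $P[\|b\|>\tilde r(t)]\le ke^{-t}$, and
$$E[H\,a^TGd]=\frac1{\sqrt{1-s}}E\big[H\,(\kappa w+b)^TG_2d\big]\tag{8}$$
for every bounded function $H$ of $(T,a\xi^T+G)$.

*Proof.* The vector $w_0=A^Tw=\theta e+\sqrt s\,A^TG_1u$ has law $N(\theta e,sI)$ and is independent of the masks. Let $w_j=A_jw_{j-1}$, so that $w_k=w$, and let $\mathcal F$ be generated by $T,w_0,\dots,w_k$.

Since $\kappa=\langle e,w_0\rangle/\|w_0\|^2$, we have $e=\kappa w_0+v$ with $v\perp w_0$ and $\|v\|\le1$. Hence
$$E[a\mid\mathcal F]=\kappa w+b,\qquad b=E[Av\mid\mathcal F]\perp w.$$
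The left side has norm at most one. Condition on $w_0$ and apply Lemma 5.1 to its span. Lemma 5.3, in dimension $N-1=q$, then gives the tail bound for $b$.

The conditional mean of $G_2$ given $G$ and the masks is $\sqrt{1-s}\,G$. So the left side of (8) equals $(1-s)^{-1/2}E[H\,a^TG_2d]$. Also,
$$a\xi^T+G=wu^T+\sqrt s\,G_1(I-uu^T)+\sqrt{1-s}\,G_2.$$
Thus $HG_2d$ is determined by $\mathcal F$ and the pair $(G_1(I-uu^T),G_2)$. That pair is independent of $(a,\mathcal F)$, so we may replace $a$ by $E[a\mid\mathcal F]$. ∎

The next lemma turns a bound on a derivative into a DP inequality. It is proved in Appendix A.2. Let $\zeta$ be standard normal, and let $J=\varphi\circ\Phi^{-1}$ with $J(0)=J(1)=0$.

**Lemma 5.5.** Let $\mu,\eta>0$.

(a) If $0\le H\le1$, and an integrable $\Xi$ satisfies $E(\Xi-c)_+\le E(\mu\zeta-c)_++\eta$ for all real $c$, then $E[H\Xi]\le\mu J(EH)+\eta$.

(b) If $f:[0,1]\to[0,1]$ is differentiable and $f'\le\mu J(f)+\eta$, then
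$$f(1)\le e^\varepsilon f(0)+\delta_\varepsilon(\mu)+\frac{(1+e^\varepsilon)\eta}{2\varphi(0)\mu}.$$

*Proof of Theorem 3.5.* Let $x_\tau=x+\tau\Delta$. Let $H$ be the indicator of $(T,ax_\tau^T+\sigma G)\in\mathcal S$, and put $f(\tau)=EH$. Differentiating the Gaussian density, given the masks, yields $f'(\tau)=E[H\,a^TGd]$ with $d=\Delta/\sigma$.

Apply Lemma 5.4 with $\xi=x_\tau/\sigma$, so that $\theta\le\sqrt p/\sigma$. Then $f'=E[H\Xi]$, where, given the masks and $G_1$, the variable $\Xi$ is centered normal with standard deviation at most $\|\kappa w+b\|/(\sigma\sqrt{1-s})$.

From the law of $w_0$,
$$\|\kappa w\|^2=\frac{\langle e,w_0\rangle^2}{\|w_0\|^2}\le\frac{(\theta/\sqrt s+z)^2}{\chi_q^2},$$
with $z$ standard normal. The events $|z|>\sqrt{2t}$ and $\chi_q^2<q-2\sqrt{qt}$ each have probability at most $e^{-t}$; for the second, see [15]. So $\|\kappa w+b\|\le\rho$ outside an event of probability at most $(k+2)e^{-t}$, and the norm is always at most one.

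For every real $y$, the function $\lambda\mapsto E(y+\lambda\zeta)_+$ is nondecreasing and $\varphi(0)$-Lipschitz on $\lambda\ge0$. Lemma 5.5(a) therefore applies with
$$\mu=\frac\rho{\sigma\sqrt{1-s}},\qquad\eta=\frac{(k+2)e^{-t}\varphi(0)}{\sigma\sqrt{1-s}}.$$
Part (b) completes the proof. ∎

### 5.4 Proof of Theorems 3.1 and 3.3: the upper bound

Assume $\mu_n(\sigma)\to\mu\in(0,\infty)$. It suffices to prove (i) along a further subsequence of any given subsequence. So in setting (E) we assume, here and in Section 5.5, that $m\ln2/n^2\to x_\infty\in[0,\infty]$. From (3) and $p=o(n)$,
$$\sqrt p/\sigma^2=O(\sqrt n),\qquad p/\sigma^2=o(n),\qquad1/\sigma=O(n^{1/4}).\tag{9}$$

We also have
$$\tilde r(\ln n)\le(1+o(1))r+O\big(\sqrt{\ln n/n}\big)\le r+o(\sigma).\tag{10}$$
In (D), the first inequality holds because $y\mapsto\sqrt{1-e^{-y}}$ is concave, vanishes at $0$, and is at most $\min(1,\sqrt y)$. In (E), use $\gamma_q(y)\le\sqrt{2y}$ if $x_\infty=0$, Lemma 5.2(b) if $0<x_\infty<\infty$, and $\gamma_q\le1$ if $x_\infty=\infty$. The second inequality follows from (9) and $r=O(\sigma)$.

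The following sensitivity bound is proved in Appendix A.3.

**Lemma 5.6.** If $x,x'\in[-1,1]^p$ and $\|x-x'\|\le1$, then $\|x'x'^T-xx^T\|\le2\sqrt p-1$.

Fix $s\in(0,1)$. All error terms below are uniform in $x,x',\tau,\mathcal S$ and the adversary.

*Step 1: the path.* To obtain the sharp constant, we use a path along which the expected Gram matrix moves linearly. Put
$$x_\tau=x+\tau\Delta,\qquad\Sigma_\tau=\sigma^2I+\tau(1-\tau)\Delta\Delta^T/N.$$
Let $H$ be the indicator of $(T,ax_\tau^T+G\Sigma_\tau^{1/2})\in\mathcal S$, and let $f(\tau)=EH$. The endpoints are the two laws in (6).

Set $\xi=\Sigma_\tau^{-1/2}x_\tau=\theta u$, $d=\Sigma_\tau^{-1/2}\Delta$ and $W=G^TG-NI$. Then $H$ is a function of $(T,a\xi^T+G)$. Differentiating the Gaussian density gives
$$f'(\tau)=\Lambda+\frac{1-2\tau}{2N}E[H\,d^TWd],\qquad\Lambda=E[H\,a^TGd].\tag{11}$$
Since $\theta\le\sqrt p/\sigma$ and $\|d\|\le1/\sigma$, (9) gives $\theta^2=o(N)$, $\theta\|d\|=O(\sqrt N)$ and $\|d\|=O(N^{1/4})$.

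*Step 2: a quadratic term and a linear term.* Apply Lemma 5.4 and let $\kappa_0=\theta/(sN)$. Writing $\langle e,w_0\rangle=\theta+\sqrt s\,z$, we have
$$(\kappa-\kappa_0)\|w\|=\frac{\sqrt s\,z}{\|w_0\|}+\frac\theta{\|w_0\|}\Big(1-\frac{\|w_0\|^2}{sN}\Big).$$
Here $E\|w_0\|^{-2}\le1/(s(N-3))$, and the last bracket tends to zero in $L^2$. By Cauchy–Schwarz, $\|d\|\,E\|(\kappa-\kappa_0)w\|=o(1)$. As $G_2$ is independent of $(\kappa,w)$, replacing $\kappa$ by $\kappa_0$ in (8) costs $o(1)$.

The Gaussian matrix $G_3=\sqrt{1-s}\,G_1-\sqrt s\,G_2$ is independent of $G$ and the masks, and
$$w=\theta a+sGu+\sqrt{s(1-s)}\,G_3u,\qquad\frac{G_2}{\sqrt{1-s}}=G-\sqrt{\frac s{1-s}}\,G_3.$$
Averaging over $G_3$ turns $w^TG_2d/\sqrt{1-s}$ into $\theta a^TGd+s\,u^TWd$. Therefore
$$\Big(1-\frac{\theta^2}{sN}\Big)\Lambda=E\Big[H\Big(\frac{\xi^TWd}N+L\Big)\Big]+o(1),\qquad L=\frac{b^TG_2d}{\sqrt{1-s}}.$$
The right side is $O(1)$. Indeed, $\xi^TWd/N$ is centered with variance at most $2\theta^2\|d\|^2/N$, and $E\|b\|\le\tilde r(\ln n)+k/n=O(\sigma)$. So the factor on the left may be dropped, and (11) becomes
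$$f'(\tau)=E\big[H\,(Q(G)+L)\big]+o(1),\qquad Q(G)=\frac{\langle G^TG-NI,M\rangle}{2N},\tag{12}$$
where
$$M=\xi d^T+d\xi^T+(1-2\tau)dd^T=\Sigma_\tau^{-1/2}(x'x'^T-xx^T)\Sigma_\tau^{-1/2}.$$
By Lemma 5.6, $\|M\|\le(2\sqrt p-1)/\sigma^2=O(\sqrt N)$.

*Step 3: decoupling the two terms.* Let $\hat b$ and $\hat d$ be the unit vectors along $b$ and $d$. If $b=0$, take for $\hat b$ a unit vector orthogonal to $w$ and determined by $w$. Then
$$L=\lambda\zeta,\qquad\lambda=\frac{\|b\|\|d\|}{\sqrt{1-s}},\qquad\zeta=\hat b^TG_2\hat d.$$
Take a new independent standard normal $\zeta'$, and put $\omega=\sqrt{1-s}\,(\zeta'-\zeta)$ and $\tilde G=G+\omega\hat b\hat d^T$. Given the masks and $G_1$, this resamples one coordinate of $G_2$. So $\tilde G$ is standard Gaussian, and $\zeta$ is a standard normal independent of $(\tilde G,\lambda)$. Moreover,
$$Q(\tilde G)-Q(G)=\frac{2\omega\,\hat b^TGM\hat d+\omega^2\,\hat d^TM\hat d}{2N}.$$
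Because $\hat b\perp w$,
$$\hat b^TG=-\theta(\hat b^Ta)u^T+\hat b^T\big[\sqrt s\,G_1(I-uu^T)+\sqrt{1-s}\,G_2\big].$$
The bracket is independent of $\hat b$, so $\hat b^TGM\hat d$ has $L^2$ norm at most $(\theta+1)\|M\|$. It follows that
$$E|Q(\tilde G)-Q(G)|=O\big((\theta+1)\|M\|/N\big)=o(1).$$

*Step 4: the Gaussian limit.* Let $\bar\lambda=\tilde r(\ln n)/(\sigma\sqrt{1-s})$. Then $E(\lambda-\bar\lambda)_+\le k/(n\sigma\sqrt{1-s})=o(1)$. Step 3 and the monotonicity used in Section 5.3 give, uniformly in $c$,
$$E(Q(G)+L-c)_+\le E\big(Q(\tilde G)+\bar\lambda\zeta-c\big)_++o(1).$$
The variable $Q(\tilde G)$ has variance $\|M\|^2/(2N)=O(1)$. It is a sum of $N$ i.i.d. centered Gaussian quadratic forms, each with fourth moment at most $15$ times its squared variance. By the Berry–Esseen theorem in Wasserstein distance [4], replacing it by a normal variable of the same variance changes the expectation of any $1$-Lipschitz function by $O(N^{-1/2})$. By (10),
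$$\frac{\|M\|^2}{2N}+\bar\lambda^2\le\frac{\mu^2}{1-s}+o(1).$$
For any fixed $\mu'>\mu/\sqrt{1-s}$, Lemma 5.5(a) and (12) now give $f'\le\mu'J(f)+o(1)$. Lemma 5.5(b) gives $\limsup\delta_n(\sigma)\le\delta_\varepsilon(\mu')$. Letting $s\downarrow0$ and $\mu'\downarrow\mu$, we obtain
$$\limsup\delta_n(\sigma)\le\delta_\varepsilon(\mu).\tag{13}$$

### 5.5 Proof of Theorems 3.1 and 3.3: the lower bound

We return to masks in $O(n)$ and to the original transcripts, and put $a=Ae_1$. The attack uses random codebooks, a standard device in communication problems [12, 19].

**Lemma 5.7.** Suppose $\liminf n^{1/4}r>0$, and fix $\eta\in(0,1)$. In either setting, some permitted adversary computes from $T$ a unit vector $\hat a$ with
$$\langle\hat a,a\rangle=(1-\eta)r+O_P(n^{-1/2}).$$

*Proof.* Let $a_0=\hat a_0=e_1$ and $a_j=A_ja_{j-1}$. In setting (E), put $m_1=m_2=m$. At stage $j$ we use one of the functions
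$$\psi(U)=\hat a_{j-1}^TU\hat a_{j-1}\quad\text{(vector question)},\qquad\psi(U)=\operatorname{tr}U/n\quad\text{(trace question)}.$$
Suppose that a level $h_j>0$ satisfies, for uniform $U$,
$$2^{m_j}P[\psi(U)\ge h_j]/n\to\infty.\tag{14}$$
By the pigeonhole principle, there is a deterministic $c_j\in[h_j,1]$ such that the interval $I_j=[c_j,c_j+1/n]$ satisfies $2^{m_j}P[\psi(U)\in I_j]\to\infty$.

The adversary draws $2^{m_j}$ independent uniform matrices $B_i$. It asks for the first index $i$ with $\psi(B_i^TA_j)\in I_j$, or for $i=1$ if there is none, and sets $\hat a_j=B_i\hat a_{j-1}$. Given the earlier stages, the matrices $B_i^TA_j$ are independent and uniform. So the search succeeds with probability tending to one. On success, $U=B_i^TA_j$ has the uniform law conditioned on $\psi(U)\in I_j$.

Write $a_{j-1}=\langle\hat a_{j-1},a_{j-1}\rangle\hat a_{j-1}+v$. Then
$$\langle\hat a_j,a_j\rangle=\langle\hat a_{j-1},a_{j-1}\rangle\,\hat a_{j-1}^TU\hat a_{j-1}+\hat a_{j-1}^TUv.$$
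The law of $U$ is invariant under conjugation by orthogonal maps that fix $\hat a_{j-1}$. So the last term has second moment at most $1/(n-1)$.

Also $\hat a_{j-1}^TU\hat a_{j-1}=c_j+O_P(n^{-1/2})$. This is immediate for a vector question. For a trace question the law of $U$ is invariant under all conjugations, so we may replace $\hat a_{j-1}$ by a uniform unit vector. Given $U$, the quadratic form then has mean $\operatorname{tr}U/n$ and variance at most $2/n$. By induction,
$$\langle\hat a_k,a\rangle=\prod_jc_j+O_P(n^{-1/2}).$$

It remains to choose the levels. Fix a small $\eta'>0$.

In setting (D), use vector questions throughout. The hypothesis on $r$ makes every $m_j$ at least a constant times $\sqrt n$. For $n\ge3$, a coordinate of a uniform unit vector has density at least $\frac12(1-y^2)^{(n-3)/2}$. Hence
$$P[\psi(U)\ge h]\ge\frac12\int_h^1y(1-y^2)^{(n-3)/2}dy\ge\frac{(1-h^2)^{n/2}}{2n}.$$
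So (14) holds with $h_j^2=1-4^{-(1-\eta')m_j/n}$, which is at least $(1-\eta')(1-4^{-m_j/n})$.

In setting (E), use a vector question for $A_1$ and a trace question for $A_2$. Neither depends on an earlier answer. Now $m$ is at least a constant times $n^{3/2}$, so the preceding choice gives $h_1\to1$. Take $h_2=(1-\eta')r$. We apply the Gärtner–Ellis theorem [6], noting that $\operatorname{tr}U$ is symmetric and that $F$ is differentiable.

- If $x_\infty=0$, then $rn=\sqrt{2m\ln2}$ tends to infinity and is $o(n)$. Lemma 5.2(a) gives $\ln P[\operatorname{tr}U\ge h_2n]\sim-(1-\eta')^2m\ln2$.
- If $x_\infty>0$, Lemma 5.2(b) gives $n^{-2}\ln P[\operatorname{tr}U\ge h_2n]\to-\gamma^{-1}\big((1-\eta')\gamma(x_\infty)\big)>-x_\infty$, where $\gamma(\infty)=1$.

In both cases (14) holds.

For small $\eta'$ and large $n$, we thus have $\prod_jc_j\ge(1-\eta)r$ in both settings. Let $\alpha=(1-\eta)r/\prod_jc_j$, and draw a uniform unit vector $z\perp\hat a_k$. Then $\hat a=\alpha\hat a_k+\sqrt{1-\alpha^2}\,z$ has the required property. ∎

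*Completion of the proof.* Pass to a subsequence on which
$$\frac{2\sqrt p-1}{\sqrt{2n}\,\sigma^2}\to\nu_1,\qquad\frac r\sigma\to\nu_2,\qquad\nu_1^2+\nu_2^2=\mu^2.$$
If $\nu_2>0$, then (9) allows us to take $\hat a$ from Lemma 5.7, and we put $r'=(1-\eta)r$. If $\nu_2=0$, take $\hat a$ uniform at random and put $r'=0$. In both cases $\langle\hat a,a\rangle=r'+O_P(n^{-1/2})$.

Let $u=(1,\dots,1)^T/\sqrt p$, and consider the neighbors
$$X=(\sqrt p-1)e_1u^T,\qquad X'=\sqrt p\,e_1u^T.$$
By (2), $y=Yu/\sigma=\theta a+g$, with $g$ standard Gaussian and independent of $(a,\hat a)$. Here $\theta$ equals $\theta_0=(\sqrt p-1)/\sigma$ under $X$ and $\sqrt p/\sigma$ under $X'$. Both values are $o(\sqrt n)$, so
$$\frac{\|y\|^2-n-\theta_0^2}{\sqrt{2n}}=\frac{\|g\|^2-n}{\sqrt{2n}}+\frac{\theta^2-\theta_0^2}{\sqrt{2n}}+o_P(1),$$
$$\langle\hat a,y\rangle-r'\theta_0=\langle\hat a,g\rangle+r'(\theta-\theta_0)+o_P(1).$$
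The pair on the left is a function of $(T,Y)$. It converges in law to $N(0,I_2)$ under $X$, and to $N\big((\nu_1,(1-\eta)\nu_2),I_2\big)$ under $X'$. Testing with half-planes and using (1), we get $\liminf\delta_n(\sigma)\ge\delta_\varepsilon((1-\eta)\mu)$. Letting $\eta\downarrow0$ and combining with (13) proves (i).

For (ii), take $\sigma=c\bar\sigma$ with fixed positive $c\ne1$. Then $\mu_n(\sigma)$ lies between $1/(c\sigma_A)$ and $1/(c^2\sigma_A)$. Applying (i) along subsequences shows that, for large $n$, $\delta_n(\sigma)<\delta$ if $c>1$, and $\delta_n(\sigma)>\delta$ if $c<1$. Since $\delta_n$ is nonincreasing, $\sigma_*/\bar\sigma\to1$. ∎

### 5.6 Proof of Theorem 3.6

Write $c=c_{n,m}$. The adversary draws $2^{m-1}$ independent uniform unit vectors $v_i$. With $m$ bits it learns the vector $\hat a$ among the $\pm v_i$ that has the largest inner product with $Ae_1$. Put $z=A^T\hat a$. Then $z_1\ge0$ and
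$$P[z_1<c]=(1-2^{1-m})^{2^{m-1}}\le1/e.$$
The vector $z$ is independent of $C$, and its law is invariant under sign changes of $z_2,\dots,z_n$. So $Ez_iz_j=0$ for $i\ne j$, and $R=z^TCe_1$ satisfies $ER^2\le\sigma^2$.

The statistic $\hat a^TYe_1$ equals $R$ when $X=0$. It equals $R+z_1$ for the neighbor whose only nonzero entry is $X'_{11}=1$. Let $h$ be $0$ below $-2\sigma$, $1$ above $2\sigma+c$, and linear in between. The event $\{z_1\ge c,\ |R|\le2\sigma\}$ has probability at least $1-1/e-1/4>3/8$. Since $h$ is nondecreasing, DP gives
$$e^\varepsilon-1+\delta\ge Eh(R+z_1)-Eh(R)\ge\frac38\cdot\frac c{4\sigma+c}.$$
Rearranging proves the theorem. ∎

## Appendix A Proofs of technical results

### A.1 Proof of Lemma 5.2

(a) Since $Z_q$ is even, let $t\ge0$. Take a uniform Poisson sample of mean size $t^2/2$ in the unit square, together with its mirror image in the main diagonal. By [2, Corollary 1.5], $e^{-t^2/2}Z_q(t)$ is the probability that this set has no increasing subset of more than $q$ points. In particular it is at most one.

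If such a subset exists, the sample itself has an increasing subset of size $l=\lceil q/2\rceil$. The expected number of these is $(t^2/2)^l/(l!)^2\le(e^2t^2/(2l^2))^l$, which tends to zero when $t=o(q)$.

(b) Let $Z_q^\pm(t)$ be the averages of $e^{t\operatorname{tr}U}$ over the two components of $O(q)$. Changing the sign of one column swaps the components and changes the trace by at most $2$. So $|\ln Z_q^+(t)-\ln Z_q^-(t)|\le2t$. By [2, Corollary 2.4],
$$Z_q^+(t)Z_q^-(t)=E\exp(2t\operatorname{Re}\operatorname{tr}V),$$
where $V$ is uniform on the unitary group $U(q-1)$. Hence $\ln Z_q(t)$ is within $t$ of half the logarithm of the right side.

The Gross–Witten–Wadia formula, proved in [13], states that for $V$ uniform on $U(l)$,
$$\lim_{l\to\infty}l^{-2}\ln E\exp(\alpha l\operatorname{Re}\operatorname{tr}V)=\begin{cases}\alpha^2/4,&0\le\alpha\le1,\\ \alpha-\frac12\ln\alpha-\frac34,&\alpha\ge1.\end{cases}$$
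By convexity the convergence is locally uniform. Taking $t=\beta q$, so that $\alpha\to2\beta$, gives (b).

(c) We use hypergeometric functions of a $q\times q$ matrix argument, defined by series in the zonal polynomials $C_\nu$. James's formula [17, Theorem 7.4.1] gives
$$Ee^{\langle B,U\rangle}={}_0F_1(q/2;S)=\sum_\nu\frac{C_\nu(S)}{(q/2)_\nu|\nu|!},\qquad S=B^TB/4.\tag{15}$$
Here $\nu$ runs over partitions with at most $q$ parts, and $(\alpha)_\nu=\prod_{(i,j)\in\nu}\big(\alpha+j-1-\frac{i-1}2\big)$. All terms are nonnegative, and the series converges for every $B$.

Kaneko's integral formula [14], in the case of Vandermonde exponent $4$ and both Jacobi exponents zero, states that
$${}_2F_1\Big(-l,\ l+\frac{q-1}2;\ \frac q2;\ \operatorname{diag}(t_1,\dots,t_q)\Big)=E\prod_{i=1}^l\prod_{j=1}^q\Big(1-\frac{t_j}{y_i}\Big),\tag{16}$$
where $y\in(0,1)^l$ has density proportional to $\prod_iy_i^q\prod_{i<i'}|y_i-y_{i'}|^4$.

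Set $t_j=-s_j/l^2$, where the $s_j\ge0$ are the eigenvalues of $S$. The left side of (16) is then the series (15), with the term $\nu$ multiplied by
$$(-1)^{|\nu|}(-l)_\nu\Big(l+\frac{q-1}2\Big)_\nu l^{-2|\nu|}.$$
This factor vanishes if the largest part of $\nu$ exceeds $l$, and otherwise lies between $0$ and $(q+2)^{2|\nu|}$. It tends to $1$ as $l\to\infty$. By dominated convergence, (16) tends to ${}_0F_1(q/2;S)$.

By the inequality of arithmetic and geometric means, each product $\prod_j(1+s_j/(l^2y_i))$ can only increase when all $s_j$ are replaced by their average $\bar s=\|B\|^2/(4q)$. Passing to the limit gives
$${}_0F_1(q/2;S)\le{}_0F_1(q/2;\bar sI)=Z_q(\|B\|/\sqrt q).\qquad∎$$

### A.2 Proof of Lemma 5.5

(a) For every $c$, $E[H\Xi]\le cEH+E(\Xi-c)_+$. If $0<EH<1$, take $c=-\mu\Phi^{-1}(EH)$. Then $E(\mu\zeta-c)_+=\mu J(EH)-cEH$, and the claim follows. If $EH$ is $0$ or $1$, let $c$ tend to $+\infty$ or $-\infty$ respectively.

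(b) Put $\alpha=\eta/(2\varphi(0)\mu)$. The claim is trivial if $\alpha\ge1/2$. Otherwise let $g=(1-2\alpha)f+\alpha$. The function $J$ is concave, because $J''=-1/J$. Hence
$$g'\le\mu\big[(1-2\alpha)J(f)+2\alpha J(1/2)\big]\le\mu J(g).$$
This says $(\Phi^{-1}\circ g)'\le\mu$. By (1), $g(1)\le e^\varepsilon g(0)+\delta_\varepsilon(\mu)$. Since $|g-f|\le\alpha$, the claim follows. ∎

### A.3 Proof of Lemma 5.6

Let $y=x+x'$, $\Delta=x'-x$, $h=\|\Delta\|\le1$ and $l=\sum_i|\Delta_i|$. Then $h^2\le l\le\sqrt p\,h$ and $|y_i|\le2-|\Delta_i|$. Since $x'x'^T-xx^T=(y\Delta^T+\Delta y^T)/2$,
$$\begin{aligned}2\|x'x'^T-xx^T\|^2&=\|y\|^2h^2+\langle y,\Delta\rangle^2\\&\le(4p-4l+h^2)h^2+(2l-h^2)^2\\&=4ph^2+4(l-h^2)^2-2h^4\\&\le2h^2(2\sqrt p-h)^2.\end{aligned}$$
The function $h(2\sqrt p-h)$ increases on $[0,1]$, which proves the bound. ∎
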